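\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\def\R{\mathbb{R}}
\def\Q{\mathbb{Q}}
\def\Sy{\mathbb{S}}
\def\HH{\mathbb{H}}
\def\Z{\mathcal{Z}}
\def\la{\langle}
\def\ra{\rangle}
\def\OX{\overline{X}}
\def\Ker{{\rm Ker}\,}
\def\Im{{\rm Im}\,}
\def\tr{{\rm Tr}\,}
\newcommand{\eqdef}{\stackrel{\text{\rm\tiny def}}{=}}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Fact}[Theorem]{Fact}

\begin{document}

\title{\bf No underdetermined nuclear norm minimization problem over the reals is both exact on rank two and globally Lipschitz stable}
\author{Claude}
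\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-0.5in}

{\small\noindent{\bf Abstract.} Let $\Phi$ be any non-injective linear operator on real matrices such that nuclear norm minimization recovers every matrix of rank at most $r+2$. We prove that there is no matrix of rank at most $r$ around whose observation the solution mapping is single-valued and Lipschitz continuous. For such operators, the solution mapping of the regularized least-squares problem, which is known to be locally Lipschitz whenever it is single-valued, is never a globally Lipschitz function. No randomness or genericity is assumed. The number two cannot be lowered: an operator built from the quaternions recovers all $4\times 3$ matrices of rank one from eight measurements and has a globally Lipschitz solution mapping.}

\section{Introduction}

A low-rank matrix $X_0\in\R^{n_1\times n_2}$ is commonly estimated from an observation $B\approx\Phi X_0$, where $\Phi:\R^{n_1\times n_2}\to\R^m$ is linear, by solving
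\begin{equation}\label{LS}
\min_{X\in\R^{n_1\times n_2}}\quad \frac1{2\mu}\|\Phi X-B\|^2+\|X\|_*.
\end{equation}
Here $\|X\|_*$ is the nuclear norm and $\mu>0$. As the noise vanishes, one lets $\mu\downarrow0$ and arrives at
\begin{equation}\label{BP}
\min_{X\in\R^{n_1\times n_2}}\quad \|X\|_*\quad\mbox{subject to}\quad \Phi X=B.
\end{equation}
We write $S(B,\mu)$ for the solution set of \eqref{LS} and $S(B,0)$, with $B\in\Im\Phi$, for that of \eqref{BP}. The operator $\Phi$ is called {\em exact on rank $k$} if $S(\Phi X,0)=\{X\}$ for every $X$ of rank at most $k$. These problems are useful because exactness can be achieved with $m$ of order $k(n_1+n_2)$; see \cite{RFP10,CP11}. The error bounds of that theory compare a solution with the true matrix $X_0$. {\em Lipschitz stability} asks for more, as it compares the solutions for two arbitrary observations.

Lipschitz stability of the Lasso was studied in \cite{BBH23}. For the nuclear norm, Nghia \cite[Theorem~4.7]{N24} proved that $S$ is Lipschitz continuous around $(\overline B,\bar\mu)$, $\bar\mu>0$, as soon as it is single-valued around this point. This was extended to regularizers with $\mathcal C^2$-cone reducible conjugates in \cite{CHNS24}; see also \cite{SHN26}. These results suggest that the nuclear norm is as stable as the $\ell_1$ norm. For the $\ell_1$ norm, however, more is true. By polyhedrality \cite{MS87}, a single-valued solution mapping is globally Lipschitz in $B$ with one constant for all $\mu\ge0$. Thus stability persists in the small-noise limit, which is where exact recovery takes place.

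Much less is known about this limit without polyhedrality. Isolated calmness of equality-constrained problems is characterized in \cite{NPVV26}, where an example with the $\ell_1/\ell_2$ norm shows that it does not follow from single-valuedness. The theory of strong regularity for semidefinite programs \cite{CS08} needs a unique dual solution, whereas exactly recovered matrices typically have many dual certificates. This leaves a basic question: {\em can the measurements be designed so that nuclear norm minimization is both exact and Lipschitz stable?}

\medskip
{\bf Our contributions.} We show that they cannot, once there are two ranks to spare. Our main result (Theorem~\ref{Main} and Corollary~\ref{Cor}) gives the following statement.

\begin{quote}
{\em Let $\Phi$ be non-injective and exact on rank $r+2$, where $r\ge0$, and let $\OX$ be any matrix of rank at most $r$. Then there is no neighborhood of $\Phi\OX$ on which $S(\cdot,0)$ is single-valued and Lipschitz continuous. Moreover, there is no $\mu\ge0$ for which $S(\cdot,\mu)$ is single-valued and globally Lipschitz continuous.}
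\end{quote}

\noindent This covers every such operator, whether random or structured, even if only one measurement is missing. When the solutions are unique, the local Lipschitz moduli provided by \cite{N24} must therefore blow up near $\Phi\OX$ as $\mu\downarrow0$. The statement becomes false if $r+2$ is replaced by $r+1$; see Example~\ref{Quat}.

The proof shows that, under Lipschitz stability, exact recovery propagates from each rank to the next until $\Phi$ is injective. It has three ingredients. First, Lipschitz stability forces a {\em constant rank property} (Proposition~\ref{CR}). The argument starts as in \cite[Theorem~4.7]{N24} and continues with limits of weighted least-squares problems in the spirit of \cite{St89}. Constant rank conditions are familiar as sufficient conditions for Lipschitz stability in nonlinear programming \cite{RD95}. Second, if the propagation stopped, this property would produce a block of matrices on which $\Phi$ recovers rank two from very few measurements. For this step (Lemma~\ref{Focal}) we adapt the focal points of varieties with degenerate Gauss maps \cite{AG04}. Third, we exclude such blocks by characteristic classes (Section~4). Topological bounds of this kind are classical for spaces of real matrices and for neighborly embeddings \cite{R96,KW08}, and our borderline cases use the integrality method of \cite{AH59,M65}. A dimension count would not suffice here, since it can fail over the reals \cite{X18}.

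\section{Preliminaries}

All matrices are real, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\Sy^n$ is the space of symmetric $n\times n$ matrices. The pseudoinverse of $Z$ is $Z^\dagger$. For subspaces $V,N\subset\R^n$, define
\[
V\cdot N\eqdef{\rm span}\,\{xy^T+yx^T|\;x\in V,\ y\in N\}\qquad\mbox{and}\qquad \Sy(N)\eqdef N\cdot N .
\]
We write $I_N$ for the orthogonal projector onto $N$, and $N\ominus V=N\cap V^\perp$ when $V\subset N$.

We use the standard semidefinite description of the nuclear norm on $\R^{a\times b}$. With $n=a+b$, set
\[
Z(t,Y)\eqdef\begin{pmatrix}tI_a&-Y\\-Y^T&tI_b\end{pmatrix}\qquad\mbox{and}\qquad \pi\begin{pmatrix}W_{11}&W_{12}\\W_{12}^T&W_{22}\end{pmatrix}\eqdef2W_{12},
\]
so that $\la Z(t,Y),W\ra=t\,\tr W-\la Y,\pi W\ra$. A subspace $N\subset\R^a\times\R^b$ is {\em balanced} if $\|u\|=\|v\|$ for all $(u,v)\in N$. In this case $N$ is isomorphic to its projections $N^{(1)}\subset\R^a$ and $N^{(2)}\subset\R^b$, the mapping $\pi$ is injective on $\Sy(N)$, and
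\[
T_N\eqdef\pi(N\cdot\R^n)=N^{(1)}\otimes\R^b+\R^a\otimes N^{(2)}
\]
has dimension $p(a+b-p)$, where $p=\dim N$. We also put $N^-\eqdef\{(u,-v)|\;(u,v)\in N\}\subset N^\perp$. Note that $\Ker Z(t,Y)$ is balanced if $t\ne0$, and equals $\Ker Y^T\times\Ker Y$ if $t=0$.

Let $P(X)$ be the projection of $Z(0,-X)$ onto the positive semidefinite cone. It is a Lipschitz function of $X$. Its range $N(X)$ is the balanced subspace spanned by the pairs of singular vectors of $X$ with positive singular values. We have $\pi P(X)=X$, and every $P\succeq0$ with balanced range equals $P(\pi P)$. The usual formula for the subdifferential of the nuclear norm reads
\begin{equation}\label{Sub}
Y\in\partial\|X\|_*\quad\Longleftrightarrow\quad Z(1,Y)\succeq0\ \mbox{ and }\ N(X)\subset\Ker Z(1,Y).
\end{equation}
The last inclusion is an equality exactly when $Y\in{\rm ri}\,\partial\|X\|_*$.

\begin{Definition}[Pencils and certified subspaces]
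A {\em pencil} is a linear space $\Z$ of matrices $Z(t,Y)$ that contains an element with $t=1$. Its {\em null space} is $L\eqdef\{Y|\;Z(0,Y)\in\Z\}^\perp\subset\R^{a\times b}$. A balanced subspace $N$ is called
\begin{itemize}
\item {\em attained} if $N\subset\Ker Z$ for some nonzero $Z\in\Z$ with $Z\succeq0$;
\item {\em exposed} if $N=\Ker Z$ for such a matrix $Z$;
\item {\em certified} if it is exposed and $L\cap T_N=\{0\}$;
\item {\em transversal} if $\Z^\perp\cap\Sy(N)=\{0\}$, where $\Z^\perp$ is taken in $\Sy^n$.
\end{itemize}
\end{Definition}

Set $\Z_N\eqdef\{Z\in\Z|\;ZN=\{0\}\}$. We always have $\pi(\Z^\perp)\subset L$. If $N$ is attained, then $\Z_N$ contains an element with $t=1$. Hence $W\in N\cdot\R^n$ lies in $\Z^\perp$ if and only if $\pi W\in L$, and
\begin{equation}\label{ZN}
\pi\big(\Z^\perp\cap(N\cdot\R^n)\big)=L\cap T_N,\qquad \dim\Z_N=1+\dim L^\perp-\dim T_N+\dim(L\cap T_N).
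\end{equation}

The pencil of $\Phi$ is $\Z^\Phi\eqdef\{Z(t,Y)|\;t\in\R,\ Y\in\Im\Phi^*\}$, and its null space is $\Ker\Phi$. By \eqref{Sub}, the set of all solutions of \eqref{BP} is
\[
\Sigma\eqdef\{X|\;X\in S(\Phi X,0)\}=\{X|\;N(X)\mbox{ is attained}\}.
\]
Moreover, $N(X)$ is certified if and only if the familiar Nondegeneracy and Restricted Injectivity conditions hold:
\begin{equation}\label{Cert}
\Im\Phi^*\cap{\rm ri}\,\partial\|X\|_*\ne\emptyset\qquad\mbox{and}\qquad\Ker\Phi\cap T_{N(X)}=\{0\}.
\end{equation}
The equivalence in the next lemma is the known null space property \cite{OH10}.

\begin{Lemma}[Exactness and certificates]\label{NSP}
The operator $\Phi$ is exact on rank $k$ if and only if
\[
\Delta(W)\eqdef\sum_{i>k}\sigma_i(W)-\sum_{i\le k}\sigma_i(W)>0\quad\mbox{for all}\quad W\in\Ker\Phi\setminus\{0\}.
\]
In this case \eqref{Cert} holds for every $X$ of rank at most $k$.
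\end{Lemma}
\begin{proof}
Let $W_k$ be the rank-$k$ truncation of $W$. Since $\Phi W_k=\Phi(W_k-W)$, exactness gives $\Delta(W)>0$. Conversely, if $X$ has rank at most $k$, Mirsky's inequality gives
\[
\|X+W\|_*\ge\sum_i|\sigma_i(X)-\sigma_i(W)|\ge\|X\|_*+\Delta(W),
\]
which yields exactness. It also shows that the directional derivative $\max\{\la Y,W\ra|\;Y\in\partial\|X\|_*\}$ is positive for all nonzero $W\in\Ker\Phi$. The first condition in \eqref{Cert} follows by separation. The second holds because $\Delta(W)\le0$ whenever $W$ has rank at most $2k$.
\end{proof}

We also need the usual reduction of the semidefinite cone \cite[Example~3.140]{BS00}.

\begin{Lemma}[Perturbation of a transversal kernel]\label{Red}
Let $\Z$ be a pencil, and let $Z\in\Z$ be nonzero and positive semidefinite with transversal kernel $N$.
\begin{itemize}
\item[{\bf(i)}] If $\Xi_t\to0$ in $\Sy(N)$ as $t\downarrow0$, there are orthogonal matrices $O_t\to I$ and matrices $\Theta_t\to Z$ in $\Sy(N^\perp)$ such that $O_t(\Xi_t+\Theta_t)O_t^T\in\Z$ for small $t$. In particular, every subspace of $N$ is a limit of exposed subspaces of the same dimension.
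\item[{\bf(ii)}] The elements of $\Z$ near $Z$ having the same rank as $Z$ form a smooth manifold $\mathcal O$ of positive semidefinite matrices with transversal kernels. Its tangent space at $Z$ is $\Z\cap\Sy(N)^\perp$. Along a curve $Z(s)$ in $\mathcal O$ with initial velocity $\dot Z$, the kernel is the graph of a linear mapping $\tau(s):N\to N^\perp$ with $\tau'(0)=-Z^\dagger\dot ZI_N$.
\end{itemize}
\end{Lemma}
\begin{proof}
For $Z'$ near $Z$, choose an orthogonal matrix $O(Z')$, smooth in $Z'$ with $O(Z)=I$, that maps $N$ onto the invariant subspace of the small eigenvalues of $Z'$. Then $O(Z')^TZ'O(Z')=\Xi(Z')+\Theta(Z')$ with $\Xi(Z')\in\Sy(N)$ and $\Theta(Z')\in\Sy(N^\perp)$. The derivative of $\Xi$ at $Z$ is the orthogonal projection onto $\Sy(N)$. By transversality, the restriction of $\Xi$ to $\Z$ is a submersion. This gives {\bf(i)} and describes $\mathcal O=\Z\cap\Xi^{-1}(0)$. Transversality is an open condition, and the last formula follows by differentiating $Z(s)(I_N+\tau(s))=0$.
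\end{proof}

\section{Geometric consequences of Lipschitz stability}

An {\em attained flag} of a pencil $\Z$ is a triple of attained subspaces $V_1\subset V_2\subset V_3$. Define
\[
\mathcal E(V_1,V_2,V_3)\eqdef V_1\cdot\R^n+V_2\cdot V_3\qquad\mbox{and}\qquad d(V_1,V_2,V_3)\eqdef\dim\big(\Z\cap\mathcal E(V_1,V_2,V_3)^\perp\big).
\]
In particular, $d(N,N,N)=\dim\Z_N$. We say that $\Z$ has the {\em constant rank property} if $d$ is locally constant on the attained flags of any given dimensions.

\begin{Proposition}[Lipschitz stability forces constant rank]\label{CR}
Let $\OX\in\Sigma$ and suppose that, for some $\kappa>0$,
\begin{equation}\label{Lip}
\|X-X'\|\le\kappa\|\Phi X-\Phi X'\|\quad\mbox{for all}\quad X,X'\in\Sigma\ \mbox{ near }\ \OX.
\end{equation}
Then, for the pencil $\Z=\Z^\Phi$, the function $d$ is locally constant on the attained flags of any given dimensions that satisfy $N(\OX)\subset V_1$.
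\end{Proposition}
\begin{proof}
Put $\Psi=\Phi\pi$ and $\overline P=P(\OX)$, so that $\Z=\R I\oplus\Im\Psi^*$. After enlarging $\kappa$, we find an open neighborhood $\mathcal U$ of $\overline P$ such that
\begin{equation}\label{LipP}
\|P-P'\|\le\kappa\|\Psi(P-P')\|\quad\mbox{for all positive semidefinite }P,P'\in\mathcal U\mbox{ with attained ranges}.
\end{equation}
If $N\supset N(\OX)$ is attained, we may apply \eqref{LipP} in $\Sy(N)$ near $\overline P+\delta I_N$ with small $\delta>0$. Thus $\Psi$ is injective on $\Sy(N)$, and $N$ is transversal.

Consider next a nonzero $Z\succeq0$ in $\Z$ with transversal kernel $N$, and a matrix $P\succeq0$ in $\mathcal U$ with range $N$. Write $W\in N\cdot\R^n$ as $W=H+M+M^T$ with $H\in\Sy(N)$ and $M=I_{N^\perp}WI_N$, and set $\omega(W)=\tr(M^TZMP^\dagger)$. We claim that for each $W_0\in N\cdot\R^n$ there is $W\in N\cdot\R^n$ with
\begin{equation}\label{WLS}
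\Psi W=\Psi W_0,\qquad\omega(W)\le\omega(W_0),\qquad\|W\|\le\kappa\|\Psi W_0\|.
\end{equation}
Indeed, let $W$ minimize the nonnegative quadratic form $\omega$ subject to $\Psi W=\Psi W_0$. The Lagrange multiplier rule provides $\dot Z\in\Im\Psi^*$ with $\dot Z\perp\Sy(N)$ and $ZMP^\dagger=-\dot ZI_N$. Take a curve as in Lemma~\ref{Red}{\bf(ii)} with velocity $\dot Z$. Then $M=\tau'(0)P$. For small $s$, the matrices
\[
P(s)=(I+\tau(s))(P+sH)(I+\tau(s))^T
\]
are positive semidefinite with attained ranges, and $P'(0)=W$. Hence \eqref{WLS} follows from \eqref{LipP}.

Now fix an attained flag with $N(\OX)\subset V_1$, write $\mathcal E=\mathcal E(V_1,V_2,V_3)$, and choose an exposed $V_4\supset V_3$. We use blocks relative to
\[
\R^n=V_1\oplus(V_2\ominus V_1)\oplus(V_3\ominus V_2)\oplus(V_4\ominus V_3)\oplus V_4^\perp .
\]
Then $\mathcal E$ consists of the matrices $W\in V_2\cdot\R^n$ with $W_{42}=0$ and $W_{52}=0$. Fix $\delta>0$ with $P_1=\overline P+\delta I_{V_1}\in\mathcal U$. As $V_4$ is transversal, Lemma~\ref{Red}{\bf(i)} allows us to define
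\[
Z_t=O_t\,{\rm Diag}\,(0,0,tI,\sqrt t\,I,\Theta_t)\,O_t^T\in\Z\qquad\mbox{and}\qquad P_t=O_t\,{\rm Diag}\,(P_1,tI,0,0,0)\,O_t^T,
\]
where $O_t\to I$ and $\Theta_t$ has a positive definite limit. For small $t>0$ the claim applies to $(Z_t,P_t)$. Up to factors independent of $t$, the corresponding form $\omega_t(O_tWO_t^T)$ is comparable to
\[
t\|W_{31}\|^2+\sqrt t\,\|W_{41}\|^2+\|W_{51}\|^2+\|W_{32}\|^2+t^{-1/2}\|W_{42}\|^2+t^{-1}\|W_{52}\|^2 .
\]
For $W_0\in\mathcal E$ this expression stays bounded. Apply \eqref{WLS} to $O_tW_0O_t^T$ and pass to a cluster point as $t\downarrow0$. We obtain $W\in\mathcal E$ with $\Psi W=\Psi W_0$ and $\|W\|\le\kappa\|\Psi W_0\|$.

Thus all nonzero singular values of $\Psi$ on $\mathcal E$ are at least $1/\kappa$. Since $\mathcal E$ depends continuously on the flag, $\dim\Psi(\mathcal E)$ is locally constant. So is $d=1+\dim\Im\Psi^*-\dim\Psi(\mathcal E)$.
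\end{proof}

The next lemma shows that constant rank splits a pencil into blocks. On each block, an element of the pencil is determined, up to one parameter, by its action on the exposed subspace.

\begin{Lemma}[Focal decomposition]\label{Focal}
Let $\Z$ have the constant rank property. Arbitrarily close to any exposed transversal subspace, there is an exposed subspace $N=\Ker Z_0$ of the same dimension, with $Z_0\in\Z$ positive semidefinite, that has the following property. There are subspaces $F_1,\ldots,F_l\supsetneq N$, each of them the kernel of an element of $\Z$, such that $N^\perp$ is the direct sum of the $F_i\ominus N$ and
\begin{itemize}
\item[{\bf(i)}] $K\eqdef\Z^\perp\cap(N\cdot\R^n)$ is the direct sum of the spaces $K_i\eqdef\Z^\perp\cap(N\cdot F_i)$;
\item[{\bf(ii)}] $\big(\Z^\perp\cap\Sy(F_i)\big)+N\cdot F_i=\{W\in\Sy(F_i)|\;\la Z_0,W\ra=0\}$ for every $i$;
\item[{\bf(iii)}] $K\cap\Ker\pi$ is contained in one of the $K_i$.
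\end{itemize}
\end{Lemma}
\begin{proof}
Take a small manifold $\mathcal O$ as in Lemma~\ref{Red}{\bf(ii)}. By the constant rank property, the spaces $\Z_{\Ker Z}$, $Z\in\mathcal O$, form a smooth vector bundle. For $D\in\Z_{\Ker Z}$, the operator $Z^\dagger D$ on $(\Ker Z)^\perp$ is self-adjoint for the inner product $\la Z\cdot,\cdot\ra$. Choose a pair $(Z_0,D)$ in this bundle for which the number $l$ of distinct eigenvalues is maximal. Put $N=\Ker Z_0$ and $A=Z_0^\dagger D$, let $\lambda_1,\ldots,\lambda_l$ be the eigenvalues, and define
\[
D_i=D-\lambda_iZ_0,\qquad F_i=\Ker D_i,\qquad \mathcal T=\{Z_0^\dagger\dot ZI_N|\;\dot Z\in\Z\cap\Sy(N)^\perp\}.
\]
The spaces $F_i\ominus N$ are the eigenspaces of $A$, and $\mathcal T$ is the space of velocities of the kernel along curves in $\mathcal O$ through $Z_0$.

We first claim that $A\mathcal T\subset\mathcal T$. Given $\tau\in\mathcal T$, take a curve $Z(s)$ with kernel velocity $\tau$ and extend $D$ to a section $D(s)$ of the bundle along it. Since $D(s)$ vanishes on $\Ker Z(s)$, differentiation gives
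\begin{equation}\label{Dtau}
D'(0)I_N=-D\tau .
\end{equation}
Hence $D'(0)\in\Z\cap\Sy(N)^\perp$ and $A\tau=-Z_0^\dagger D'(0)I_N\in\mathcal T$.

To prove {\bf(i)}, note that by transversality $W\mapsto M=I_{N^\perp}WI_N$ is an isomorphism from $K$ onto
\[
\{M:N\to N^\perp|\;\tr(M^TZ_0\tau)=0\ \mbox{ for all }\tau\in\mathcal T\}.
\]
This space is invariant under $A$, by the claim and self-adjointness. It is therefore invariant under the spectral projectors of $A$, which gives {\bf(i)}.

By taking orthogonal complements in $\Sy(F_i)$, assertion {\bf(ii)} means that any $\dot Z\in\Z$ orthogonal to $N\cdot F_i$ agrees with a multiple of $Z_0$ as a quadratic form on $F_i$. For such $\dot Z$, the element $\sigma=-Z_0^\dagger\dot ZI_N$ of $\mathcal T$ takes values in the sum of the eigenspaces for $\lambda_j$, $j\ne i$. Applying a suitable polynomial in $A$ to $\sigma$, we find $\tau\in\mathcal T$ with $(A-\lambda_i)\tau=\sigma$, that is, $D_i\tau=-\dot ZI_N$. Take a curve $Z(s)$ with kernel velocity $\tau$ and a section $D_i(s)$ through $D_i$. As in \eqref{Dtau}, we get $\dot Z-D_i'(0)\in\Z_N$. After adding $s$ times a section through this element, we may assume that $D_i'(0)=\dot Z$.

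By the maximality of $l$, the eigenvalue $0$ of $Z_0^\dagger D_i$ does not split for small $s$. It continues as a smooth eigenvalue $\theta(s)$ of $Z(s)^\dagger D_i(s)$ with constant multiplicity. Thus $D_i(s)-\theta(s)Z(s)$ has constant rank, and its kernel at $s=0$ is $F_i$. Its derivative $\dot Z-\theta'(0)Z_0$ therefore vanishes as a quadratic form on $F_i$. This proves {\bf(ii)}.

Finally, a matrix $W\in N\cdot\R^n$ with $\pi W=0$ is block diagonal. So it also belongs to $N^-\cdot\R^n$, and hence to $N\cdot N^-$. Every $Z(t,Y)\in\Z_N$ acts on $N^-$ as $2tI$. Thus $N^-$ lies in one eigenspace of $A$, which proves {\bf(iii)}.
\end{proof}

\section{Lower bounds on the number of measurements for rank two}

This section is independent of the previous ones. We use rational cohomology and the basic properties of Pontryagin and Euler classes \cite{MS74}. The total class $p$ is multiplicative, $p_j(E)=0$ if the bundle $E$ has rank less than $2j$, and $p_j(E)=e(E)^2$ if $E$ is oriented of rank $2j$. We write $kE$ for the sum of $k$ copies of $E$, and $\nu$ for the $2$-adic valuation. The following consequence of the index theorem for twisted Dirac operators is due to Mayer \cite{M65}; see also \cite{LM89}.

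\begin{Fact}[Integrality theorem]\label{Int}
Let $\mathcal M$ be a closed oriented manifold of even dimension, and let $E$ be an oriented real vector bundle of rank $2j$ with $w_2(E)=w_2(\mathcal M)$. Write formally $p(E)=\prod_{i=1}^j(1+y_i^2)$ and $e(E)=\prod_{i=1}^j y_i$. Then, for every $c\in H^2(\mathcal M;\mathbb Z)$, both numbers
\[
I_\pm(c)\eqdef2^{j-1}\int_{\mathcal M}\exp(c)\,\widehat A(\mathcal M)\Big(\prod_{i=1}^j\cosh\frac{y_i}2\pm\prod_{i=1}^j\sinh\frac{y_i}2\Big)
\]
are integers.
\end{Fact}

Let $Q_h$ be the manifold of oriented planes in $\R^{h+2}$, that is, the complex quadric of dimension $h$. It is simply connected. Let $\gamma$ be the tautological plane bundle and $x=\pm e(\gamma)$ the hyperplane class. Then
\[
p(\gamma)=1+x^2,\qquad\int_{Q_h}x^h=2,\qquad w_2(Q_h)\equiv hx,\qquad \widehat A(Q_h)=\Big(\frac{x/2}{\sinh(x/2)}\Big)^{h+2}\frac{\sinh x}x .
\]
For odd $h$, the rational cohomology is generated by $x$. The substitution $u=\exp(2x)-1$ gives
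\begin{equation}\label{chi}
\begin{gathered}
\int_{Q_h}\frac{\exp(tx)\widehat A(Q_h)}{\cosh^{h+2}(x/2)}=2\mathop{\rm Res}_{x=0}\frac{\exp(tx)}{\sinh^{h+1}x}=2\chi_h(t),\\
\chi_h(t)\eqdef\frac{(t+h-1)(t+h-3)\cdots(t-h+1)}{h!}.
\end{gathered}
\end{equation}
If $t$ is an integer of the same parity as $h$, the numerator is odd, and so
\begin{equation}\label{val}
\nu(\chi_h(t))=-\nu(h!)=-j-\nu(j!)\quad\mbox{with}\quad j=\lfloor h/2\rfloor .
\end{equation}

\begin{Lemma}[Symmetric matrices]\label{Sym}
Let $q\ge6$, and let $L\subset\Sy^q$ be a subspace of codimension $m$ whose nonzero elements have at least three negative eigenvalues. Then $m\ge3q-2$, and the inequality is strict if $4$ divides $q$.
\end{Lemma}
\begin{proof}
Put $h=q-2$ and $j=\lfloor h/2\rfloor\ge2$. For a plane $V\subset\R^q$, every element of $V\cdot\R^q\oplus\R I$ is semidefinite on $V^\perp$. Hence this space meets $L$ only at $0$. The natural surjection $V\otimes\R^q\to V\cdot\R^q$ has kernel $\Lambda^2V$, which is a trivial line bundle over $Q_h$. So the above spaces form a bundle isomorphic to $q\gamma$, and it embeds in the trivial bundle with fiber $\Sy^q/L$. Its complement $E$ has rank $m-2q$ and satisfies $p(E)=(1+x^2)^{-q}$ and $w_2(E)=w_2(Q_h)$. Since
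\[
p_j(E)=(-1)^j\binom{q+j-1}jx^{2j}\ne0,
\]
the rank of $E$ is at least $2j$. It remains to exclude equality when $q$ is odd or divisible by $4$. Suppose that the rank is $2j$.

{\bf Case I.} Let $q$ be odd. If $q=7$ or $q=9$, the identity $p_j(E)=e(E)^2$ with $e(E)\in\Q x^j$ makes $28$ or $-165$ a rational square, which is false. If $q\ge11$, then $j\ge4$. By \eqref{chi} and \eqref{val}, the integer $I_+(x)+I_-(x)=2^{j+1}\chi_h(1)$ has valuation $1-\nu(j!)<0$, a contradiction.

{\bf Case II.} Let $4$ divide $q$. Then $j\ge3$ is odd. The class $\prod\sinh(y_i/2)$ lives in degrees congruent to $2$ modulo $4$, while $Q_h$ has real dimension $4j$. So this class does not contribute to $I_+(0)$. Hence $I_+(0)=2^j\chi_h(0)$ has valuation $-\nu(j!)<0$, again a contradiction.
\end{proof}

For rectangular matrices we also use the manifold $G_a$ of oriented $4$-planes in $\R^a$, $a\ge5$, with tautological bundle $\xi$. Put $l=\lfloor a/2\rfloor$. The following facts are classical; see, e.g., \cite{Sa17}. The subring $\mathcal R\subset H^*(G_a;\Q)$ generated by the Pontryagin classes of $\xi$ is isomorphic, with degrees doubled, to the cohomology of the Grassmannian of $2$-planes in $\mathbb C^l$. In terms of Schubert classes, $p(\xi)$ corresponds to $1-s_1+s_{1,1}$ and $p(\xi)^{-1}$ corresponds to $1+s_1+\cdots+s_{l-2}$. If $a$ is odd, then $H^*(G_a;\Q)=\mathcal R\oplus e(\xi)\mathcal R$.

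\begin{Lemma}[Rectangular matrices]\label{Rect}
Let $a,b\ge5$, and let $L\subset\R^{a\times b}$ be a subspace of codimension $m$ whose nonzero elements have rank at least five. Then $m\ge3a+3b-9$, and the inequality is strict if $4$ divides $a+b$.
\end{Lemma}
\begin{proof}
Assume that $a\le b$. The bundle $\xi\otimes\R^b=b\xi$ embeds in the trivial bundle with fiber $\R^{a\times b}/L$. Let $E$ be its complement. The class $p_{2l-4}(E)$ corresponds to the top component of $(1+s_1+\cdots+s_{l-2})^b$. It is nonzero, since products of Schubert classes are nonnegative and $s_{l-2}^2$ is the class of a point. Therefore
\[
m\ge4b+4l-8 .
\]
For even $a$, the right-hand side is at least $3a+3b-8$. For odd $a$, it equals $3a+3b-10+(b-a)$, and $b-a\ge2$ when $4$ divides $a+b$. So we only have to exclude the case where $a=b$ is odd and $m=6a-10$. For $a=5$ this case is impossible, because a space of nonsingular matrices of odd order has dimension at most one.

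{\bf Case I.} Let $a\in\{7,9\}$, so that $l\in\{3,4\}$ and $E$ has rank $4l-8$. Since $b$ is odd, reversing the orientation of the $4$-plane reverses that of $E$. Thus $e(E)\in e(\xi)\mathcal R$, and by degrees $e(E)=\alpha\, e(\xi)p_1(\xi)^{l-3}$ with $\alpha\in\Q$. Its square corresponds to $\alpha^2$ times the class of a point. Comparing with $p_{2l-4}(E)$ gives
\[
\alpha^2=\binom72=21\quad\mbox{if }a=7,\qquad\alpha^2=2\binom94+9\binom82+\binom92=540\quad\mbox{if }a=9.
\]
Neither number is a square.

{\bf Case II.} Let $a\ge11$ and $h=a-2=2j+1$, so that $j\ge4$. Over $\mathcal M=Q_h\times Q_h$, with classes $x,y$, consider the bundle $T=\gamma_1\otimes\R^a+\R^a\otimes\gamma_2$. It has rank $4a-4$ and consists of matrices of rank at most four. Hence it has a complement $E'$ of rank $2(h-1)$ in $\R^{a\times a}/L$. From $T\oplus(\gamma_1\otimes\gamma_2)\cong a\gamma_1\oplus a\gamma_2$ we get $w_2(E')=w_2(\mathcal M)$ and, for the formal roots of $E'$,
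\[
\prod_i\cosh\frac{y_i}2=\frac{\cosh x+\cosh y}{2\cosh^a(x/2)\cosh^a(y/2)} .
\]
Note that $\chi_h(2)=0$ and $\chi_h(3)=\frac{h+2}{2-h}\chi_h(1)$. With $c=2x+y$, formula \eqref{chi} gives
\[
I_+(c)+I_-(c)=2^{h-1}\big(\chi_h(3)+\chi_h(1)\big)\chi_h(1)=\frac{2^{h+1}\chi_h(1)^2}{2-h}.
\]
By \eqref{val}, this integer has valuation $2-2\nu(j!)<0$, a contradiction.
\end{proof}

\section{Failure of Lipschitz stability for nuclear norm minimization problems}

We now combine the two previous sections to show that certificates propagate from rank two to rank three.

\begin{Theorem}[Propagation of certificates]\label{Prop}
Let $\Z$ be a pencil with the constant rank property. If every balanced subspace of dimension at most two is certified, then so is every balanced subspace of dimension three.
\end{Theorem}
\begin{proof}
We may assume that $a,b\ge3$. If $L=\{0\}$, then $\Z$ contains all matrices $Z(t,Y)$ and the assertion is clear. Let $L\ne\{0\}$. Any matrix of rank at most four lies in $T_V$ for some balanced plane $V$. Therefore
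\begin{equation}\label{five}
\mbox{every nonzero element of $L$ has rank at least five},
\end{equation}
and $a,b\ge5$. Moreover, for every balanced subspace $F$,
\begin{equation}\label{three}
\mbox{every nonzero }W\in\Z^\perp\cap\Sy(F)\mbox{ has at least three negative eigenvalues}.
\end{equation}
Indeed, otherwise the span $V$ of the negative eigenvectors of $W$ is certified. Pairing $W$ with a matrix that exposes $V$ shows that $W$ has no positive eigenvalue. Then $\pi W\in L\cap T_V=\{0\}$, so $W=0$.

\smallskip
{\bf Step 1.} {\em Every attained subspace is transversal.}

Otherwise, take an attained $N$ of minimal dimension with $L_N\eqdef\Z^\perp\cap\Sy(N)\ne\{0\}$. All nonzero elements of $L_N$ are nonsingular on $N$, so $\dim L_N\le\dim N$. Choose one of them with $i\le\frac12\dim N$ negative eigenvalues. We have $i\ge3$ by \eqref{three}. This quadratic form vanishes on some $i$-dimensional subspace $H\subset N$, which means that it belongs to $(N\ominus H)\cdot N$.

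Apply the constant rank property to the connected family of flags $(\{0\},N\ominus H,N)$. It shows that on {\em every} $i$-dimensional $H\subset N$ some nonzero element of $L_N$ vanishes. For a single nonsingular form, such subspaces have codimension $i(i+1)/2$ in the Grassmannian. Hence $\dim L_N>i(i+1)/2\ge2i$. In particular, the chosen form can be joined to its negative through nonsingular forms, so $\dim N=2i$. This contradicts $\dim L_N\le\dim N$.

\smallskip
{\bf Step 2.} {\em Let $N$, $F=F_i$, and $K_i$ be as in Lemma~\ref{Focal}. Suppose that $\pi K_i\ne\{0\}$ and that}
\begin{equation}\label{onto}
N\cdot F=K_i+V\cdot F
\end{equation}
{\em for a three-dimensional $V\subset N$. Then $\pi(K_i\cap(V\cdot F))=\{0\}$, and $4$ does not divide $\dim F$.}

By \eqref{onto} and Lemma~\ref{Focal}{\bf(ii)}, we have
\begin{equation}\label{hyp}
\big(\Z^\perp\cap\Sy(F)\big)+V\cdot F=\{W\in\Sy(F)|\;\la Z_0,W\ra=0\}.
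\end{equation}
Being the kernel of an element of $\Z$, the space $F$ is either balanced or a product $F'\times F''$.

Suppose that $F$ is balanced of dimension $q$. The nonzero space $\Z^\perp\cap\Sy(F)$ satisfies \eqref{three}, so $q\ge6$. As $\dim(V\cdot F)=3q-3$, equality \eqref{hyp} shows that its codimension in $\Sy(F)$ is $3q-2-\dim(K_i\cap(V\cdot F))$. Both conclusions follow from Lemma~\ref{Sym}.

Suppose that $F=F'\times F''$, and put $L'=L\cap(F'\otimes F'')$. This space contains $\pi K_i\neq\{0\}$, so both factors have dimension at least five by \eqref{five}. Since $\pi I_F=0$ and $\la Z_0,I_F\ra>0$, applying $\pi$ to \eqref{hyp} gives $L'+\pi(V\cdot F)=F'\otimes F''$. The codimension of $L'$ is therefore $3\dim F-9-\dim(L'\cap\pi(V\cdot F))$. Both conclusions follow from Lemma~\ref{Rect}.

\smallskip
{\bf Step 3.} {\em We have $L\cap T_V=\{0\}$ for every attained three-dimensional $V$.}

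By Step 1 and Lemma~\ref{Red}{\bf(i)}, $V$ is a limit of exposed transversal subspaces. By \eqref{ZN} and the constant rank property, $\dim(L\cap T_V)$ is locally constant. So we may assume that $V=N$ is as in Lemma~\ref{Focal}. Then \eqref{onto} holds trivially and $K_i\subset V\cdot F_i$. Step 2 forces $\pi K_i=\{0\}$ for all $i$. Hence $L\cap T_V=\pi K=\{0\}$.

\smallskip
{\bf Step 4.} {\em If some attained three-dimensional subspace is not exposed, then there is an exposed four-dimensional $N$ such that}
\begin{equation}\label{same}
\Z_V=\Z_N\quad\mbox{for all three-dimensional }V\subset N.
\end{equation}

Let $V_0$ be attained, three-dimensional, and not exposed. No element of $\Z_{V_0}$ is positive definite on $V_0^\perp$. By separation, there is a nonzero $P\succeq0$ in $\Sy(V_0^\perp)$ orthogonal to $\Z_{V_0}$. Choose $P$ of minimal rank and put $N=V_0\oplus\Im P$. Every positive semidefinite element of $\Z_{V_0}$ vanishes on $N$, so $N$ is attained. For attained pairs $V\subset N$, define
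\[
J(V,N)\eqdef\Sy(N\ominus V)\cap\Z_V^\perp .
\]
Its codimension in $\Sy(N\ominus V)$ is $d(V,V,V)-d(V,N,N)$. By the constant rank property, $J$ depends continuously on the pair. The minimality of $P$ gives $J(V_0,N)=\R P$. After a small perturbation of $(V_0,N)$ by Lemma~\ref{Red}{\bf(i)}, we may thus assume that $N=\Ker Z$ is exposed, while $J(V_0,N)$ is still spanned by a matrix $P\succeq0$ with range $N\ominus V_0$.

We claim that
\begin{equation}\label{dd}
d(V_0,N,N)=d(N,N,N).
\end{equation}
Let $\mathcal O$ be the manifold of Lemma~\ref{Red}{\bf(ii)} at $Z$. Consider the mapping $(Z',V)\mapsto V$ on the manifold of pairs with $Z'\in\mathcal O$, $V\subset\Ker Z'$, and $\dim V=3$. The kernel of its differential is $\Z\cap\mathcal E(V,\Ker Z',\Ker Z')^\perp$, so the mapping has constant rank. Thus any $\dot Z\in\Z\cap\mathcal E(V_0,N,N)^\perp$ is the velocity of a curve $Z(s)$ in $\mathcal O\cap\Z_{V_0}$. These matrices are positive semidefinite and orthogonal to $P$, so they vanish on $N$. Hence $\dot Z\in\Z_N$, which proves \eqref{dd}.

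By the constant rank property, \eqref{dd} and $\dim J(V,N)=1$ hold for all three-dimensional $V\subset N$. Taking orthogonal complements in \eqref{dd} and applying $\pi$, we obtain
\[
T_N=(L\cap T_N)+T_V+\pi\Sy(G)\quad\mbox{with}\quad G=N\ominus V.
\]
Let $q=\dim N$. As bundles over the Grassmannian of all such $V$,
\[
T_N/T_V\cong\Sy(G)\oplus\Lambda^2G\oplus(a+b-2q)G .
\]
By Step 3, the fixed space $L\cap T_N$ embeds in this quotient. Its image meets the first summand in the line $J(V,N)$ and projects onto the sum of the other two. Consequently,
\begin{equation}\label{triv}
L\cap T_N\cong J\oplus\Lambda^2G\oplus(a+b-2q)G,
\end{equation}
and the right-hand side is a trivial bundle.

Suppose that $q\ge5$. Restrict \eqref{triv} to the family $G=\gamma\oplus\R^{q-5}$ parametrized by $Q_2$. The first Pontryagin class gives $(a+b-q-5)x^2=0$, so $a+b=q+5$. As $a,b\ge q$, this forces $a=b=q=5$. Then \eqref{triv} and \eqref{five} produce a two-dimensional space of nonsingular $5\times5$ matrices, which is impossible. Hence $q=4$. Now $J(V,N)=\Sy(G)$, that is, $d(V,V,V)=d(V,N,N)$. Together with \eqref{dd} this gives \eqref{same}.

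\smallskip
{\bf Step 5.} {\em Every attained three-dimensional subspace is exposed.}

Otherwise, take $N$ from Step 4. By the constant rank property, \eqref{same} persists for nearby attained subspaces. So we may assume that $N$ is as in Lemma~\ref{Focal}. Taking orthogonal complements in \eqref{same} yields
\begin{equation}\label{KV}
N\cdot\R^n=K+V\cdot\R^n\quad\mbox{for all three-dimensional }V\subset N.
\end{equation}
Fix $V$ and a unit vector $g$ spanning $G=N\ominus V$. We have
\[
(N\cdot\R^n)/(V\cdot\R^n)\cong\R gg^T\oplus\bigoplus_{i}G\cdot(F_i\ominus N).
\]
The space $K_i$ maps into $\R gg^T\oplus G\cdot(F_i\ominus N)$. By \eqref{KV} and Lemma~\ref{Focal}{\bf(i)}, its image projects onto $G\cdot(F_i\ominus N)$, and at least one of these images contains $gg^T$.

Only one of them can contain $gg^T$. Indeed, let $W_i\in K_i$ and $W_j\in K_j$ both map to $gg^T$, where $i\ne j$. Then $W_i-W_j\in K\cap(V\cdot\R^n)$, and this space lies in $\Ker\pi$ by Step 3. Lemma~\ref{Focal}{\bf(i)} and {\bf(iii)} now force $W_i=0$ or $W_j=0$, which is absurd.

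Thus, for each $V$, exactly one index $i$ satisfies \eqref{onto}. Condition \eqref{onto} is open in $V$, and the subspaces $V$ form the connected space $\R P^3$. So the index is the same for all $V$. Put $F=F_i$. By Step 3 and \eqref{onto}, the fixed space $\pi K_i$ maps isomorphically onto the image of $\pi(N\cdot F)$ in $T_N/T_V$. As a bundle over $\R P^3$, this image is
\[
\R\oplus(\dim F-4)G\ \mbox{ if $F$ is balanced},\qquad\R\oplus(\dim F-8)G\ \mbox{ if $F$ is a product}.
\]
Hence $\pi K_i\ne\{0\}$ and this bundle is trivial. Since $G$ is the tautological line bundle, its Stiefel--Whitney class gives $(1+w)^{\dim F}=1$ in $\mathbb Z_2[w]/(w^4)$. So $4$ divides $\dim F$, contrary to Step 2.

\smallskip
{\bf Step 6.} {\em Conclusion.}

The balanced three-dimensional subspaces form a connected manifold, as $SO(a)\times SO(b)$ acts transitively on them. By Steps 3 and 5, the attained ones coincide with the certified ones. We check that this set is closed, open, and nonempty.

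It is closed because the positive semidefinite matrices $Z(1,Y)\in\Z$ form a compact set. Next, let $V$ be certified by $Z(1,Y)$. The orthogonal projection from $L^\perp$ to $T_V$ is surjective, and it remains uniformly so for $V'$ near $V$. A small correction of $Y$ by an element of $L^\perp$ thus gives an element of $\Z_{V'}$ close to $Z(1,Y)$. This element certifies $V'$, so the set is open.

Finally, let $Z(1,Y)$ expose a plane $V$. By Lemma~\ref{Rect}, $\dim L^\perp>2a+2b-4=\dim T_V$, so there is a nonzero $Y'\in L^\perp\cap T_V^\perp$. For the largest $s$ with $Z(1,Y+sY')\succeq0$, the kernel of this matrix strictly contains $V$. So the set is nonempty.
\end{proof}

We are now in a position to prove the main result. Its assumption only involves the matrices obtained from $\OX$ by adding at most two singular values.

\begin{Theorem}[Lipschitz stability forces injectivity]\label{Main}
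Let $\OX\in\R^{n_1\times n_2}$. Suppose that \eqref{Cert} holds at $X=\OX+X'$ for every $X'$ of rank at most two with $\OX^TX'=0$ and $\OX X'^T=0$. This is the case if $\Phi$ is exact on rank $2+{\rm rank}\,\OX$. The following are equivalent:
\begin{itemize}
\item[{\bf(i)}] The operator $\Phi$ is injective.
\item[{\bf(ii)}] The mapping $S(\cdot,0)$ is single-valued and Lipschitz continuous on a neighborhood of $\Phi\OX$ in $\Im\Phi$.
\item[{\bf(iii)}] There are $\kappa>0$, a neighborhood $\mathcal U$ of $\Phi\OX$, and a sequence $\mu_k\downarrow0$ such that every $S(\cdot,\mu_k)$ is single-valued and $\kappa$-Lipschitz continuous on $\mathcal U$.
\end{itemize}
\end{Theorem}
\begin{proof}
The assertion about exactness follows from Lemma~\ref{NSP}. For $\mu>0$, monotonicity of the subdifferential gives
\begin{equation}\label{fit}
\|\Phi X-\Phi X'\|\le\|B-B'\|\quad\mbox{whenever}\quad X\in S(B,\mu),\ X'\in S(B',\mu).
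\end{equation}
Hence {\bf(i)} implies {\bf(iii)}, and it obviously implies {\bf(ii)}.

Condition {\bf(ii)} yields \eqref{Lip}. So does {\bf(iii)}. Indeed, take $X,X'\in\Sigma$ near $\OX$ with $\Phi^*z\in\partial\|X\|_*$ and $\Phi^*z'\in\partial\|X'\|_*$. Then $X\in S(\Phi X+\mu_kz,\mu_k)$ and $X'\in S(\Phi X'+\mu_kz',\mu_k)$, and we let $k\to\infty$. It remains to derive {\bf(i)} from \eqref{Lip}.

Let $\Z=\Z^\Phi$ and $r={\rm rank}\,\OX$. We show by induction on the dimension that every balanced subspace containing $N(\OX)$ is certified. Up to dimension $r+2$, this is our assumption. Suppose that it holds up to dimension $j\ge r+2$, and let $N_1\supset N(\OX)$ be balanced of dimension $j+1$. Choose $N_0$ of dimension $j-2$ with $N(\OX)\subset N_0\subset N_1$.

The orthogonal complement of $N_0\oplus N_0^-$ is $(N_0^{(1)})^\perp\times(N_0^{(2)})^\perp$. Relative to these three subspaces, each $Z(t,Y)\in\Z_{N_0}$ equals ${\rm Diag}\,(0,2tI,Z(t,Y'))$, where $Y'$ is the projection of $Y$ onto $T_{N_0}^\perp$. The last blocks form a pencil $\Z'$ on the smaller matrix space $T_{N_0}^\perp$. Its null space is the projection of $\Ker\Phi$, and this projection is injective because $N_0$ is certified. It follows that a balanced subspace $V$ is attained (respectively, certified) for $\Z'$ if and only if $N_0\oplus V$ is attained (respectively, certified) for $\Z$. Moreover, the function $d$ of $\Z'$ is
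\[
(V_1,V_2,V_3)\mapsto d(N_0\oplus V_1,N_0\oplus V_2,N_0\oplus V_3).
\]
By Proposition~\ref{CR}, $\Z'$ has the constant rank property. By the induction hypothesis, its balanced subspaces of dimension at most two are certified. Theorem~\ref{Prop} shows that $N_1\ominus N_0$ is certified for $\Z'$. Thus $N_1$ is certified, which completes the induction.

For a balanced subspace $N$ of dimension $\min\{n_1,n_2\}$, the space $T_N$ is all of $\R^{n_1\times n_2}$. Since some such $N$ is certified, $\Ker\Phi=\{0\}$.
\end{proof}

\begin{Corollary}[No global or uniform Lipschitz stability]\label{Cor}
Let $\Phi$ be non-injective and exact on rank $r+2$, where $r\ge0$.
\begin{itemize}
\item[{\bf(i)}] There is no $\mu\ge0$ for which $S(\cdot,\mu)$ is single-valued and globally Lipschitz continuous.
\item[{\bf(ii)}] Suppose that $S$ is single-valued. For every $\OX$ of rank at most $r$ and every ball $\mathcal U$ centered at $\Phi\OX$, the Lipschitz constant of $S(\cdot,\mu)$ on $\mathcal U$ is finite for $\mu>0$ and tends to infinity as $\mu\downarrow0$.
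\end{itemize}
\end{Corollary}
\begin{proof}
Since $S(tB,t\mu)=tS(B,\mu)$ for $t>0$, a global Lipschitz constant for one $\mu>0$ is valid for all $\mu>0$. Hence {\bf(i)} follows from Theorem~\ref{Main} with $\OX=0$. In {\bf(ii)}, finiteness follows from \cite[Theorem~4.7]{N24} and compactness, and divergence follows from Theorem~\ref{Main}.
\end{proof}

\begin{Remark}[Scope of the result]{\rm
The corollary applies to every non-injective operator with restricted isometry constant $\delta_{r+2}<1/3$, since such operators are exact on rank $r+2$ by \cite{CZ13}. It cannot be explained by non-uniqueness, because $S$ is single-valued for almost every $\Phi$ by Zalgaller's theorem on sharp shadow boundaries \cite[Section~2.3]{Sc14}. Nor is the inverse problem itself at fault. An exact operator is bi-Lipschitz on the matrices of rank at most $r+2$, so Kirszbraun's theorem provides some Lipschitz decoder, as in \cite{CDPW22}. \hfill$\triangle$}
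\end{Remark}

\begin{Example}[One missing measurement]{\rm
Let $n_1=n_2\ge5$ be odd, and let $\Phi X$ be the traceless part of $X$. Then $\Ker\Phi=\R I$, and $\Phi$ is exact on rank $(n_1-1)/2$ by Lemma~\ref{NSP}. Two distinct solutions would give a traceless $Y$ with $Z(1,Y)\succeq0$ and $I\in\pi\Sy(\Ker Z(1,Y))$. Such a $Y$ is symmetric and orthogonal, so its trace is odd, a contradiction. Thus $S$ is single-valued. Nevertheless, $S(\cdot,0)$ is not Lipschitz continuous around the observation of any matrix of rank at most $(n_1-5)/2$. \hfill$\triangle$}
\end{Example}

Our last example shows that two cannot be replaced by one in Theorem~\ref{Main} or in Corollary~\ref{Cor}.

\begin{Example}[Exactness on rank one is compatible with Lipschitz stability]\label{Quat}{\rm
Identify $\R^4$ with the quaternions $\HH$ and $\R^3$ with the imaginary quaternions. For $w\in\HH$, let $R_w\in\R^{4\times3}$ be the mapping $u\mapsto uw$. Put $L=\{R_w|\;w\in\HH\}$, and let $\Phi$ be the orthogonal projection onto the eight-dimensional space $L^\perp$. All three singular values of $R_w$ equal $\|w\|$. So $\Phi$ is exact on rank one by Lemma~\ref{NSP}.

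Given $B\in\R^{4\times3}$, choose a unit quaternion $v$ orthogonal to its range. Then $B=R_vA$ for some $A\in\R^{3\times3}$. For an orthonormal basis $(u_i)$ of $\R^3$ we have $\la B,R_{wv}\ra=\sum_i\la Au_i,u_iw\ra$. Hence $B\in L^\perp$ if and only if $A$ is symmetric and traceless. In this case, let $\lambda_1\ge\lambda_2\ge\lambda_3$ be the eigenvalues of $A$, with orthonormal eigenvectors $u_i$, and set
\[
X=R_v(A-\lambda_2I)=B-R_{\lambda_2v}\qquad\mbox{and}\qquad Y=R_v(u_1u_1^T-u_3u_3^T).
\]
Then $\Phi X=B$ and $Y\in L^\perp\cap\partial\|X\|_*$, so $X\in S(B,0)$. Every solution has $Y$ as a subgradient and therefore vanishes on $u_2$. Since nonzero elements of $L$ are injective, $X$ is the only solution.

As $A$ is traceless, $|\lambda_2|=\sigma_3(B)$. On the set of all $4\times3$ matrices of rank three, the condition $\det A<0$ determines $v=v(B)$ as a smooth function. For $B\in L^\perp$ this choice gives $\lambda_2>0$. Thus
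\[
S(B,0)=B-R_{w(B)}\qquad\mbox{with}\qquad w(B)=\sigma_3(B)v(B),
\]
where $w(B)=0$ if the rank is less than three. Differentiating $B^Tv=0$ gives $\sigma_3(B)\|\dot v\|\le\|\dot B\|$. Since $\sigma_3$ is $1$-Lipschitz, $w$ is $2$-Lipschitz along segments of matrices of rank three. For the endpoints of any other segment, the same bound follows from $\|w\|=\sigma_3$. Hence $S(\cdot,0)$ is globally Lipschitz continuous. Each $X\in S(B,\mu)$ equals $S(\Phi X,0)$, so by \eqref{fit} the same constant works for all $\mu>0$. \hfill$\triangle$}
\end{Example}

\section{Conclusion}

For a fixed regularization parameter and bounded data, uniqueness makes the nuclear norm problem Lipschitz stable \cite{N24}. We have shown that, for every non-injective operator on real matrices that is exact on rank $r+2$, this stability is lost in the noiseless limit at each matrix of rank at most $r$. This separates low-rank recovery from sparse recovery, and it cannot be repaired by a better choice of measurements.

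Several questions remain. Our theorem concerns single-valued solution mappings and does not decide whether a Lipschitz selection can exist for the exceptional operators with non-unique solutions. It gives no rate for the blow-up in Corollary~\ref{Cor}. It would also be interesting to classify the operators that behave as in Example~\ref{Quat}, and to find the correct threshold for complex matrices.

\end{document}
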